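# Geometric Median Lines Separate Sphered, Strongly Super-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell_1$ approach of Keeling and Kunisch, principal components are lines minimizing a sum of distances, and independent components are found afterwards by a separate optimization. It is shown here that the first step can already separate the sources. Suppose that the data are sphered and that the sources are independent and symmetric, with densities log-convex in the squared argument, at most one being Gaussian. Then every local minimizer of the expected distance to a line is a source direction, and successive lines recover all sources. This is proved for a larger class of laws, called strictly axial, which permits dependent sources, and consistency is established for samples. On this larger class, no continuous, even, nonconstant projection index with at most linear growth has the corresponding property. Best fit subspaces of any dimension are also shown to be spanned by source directions. This holds for global minimizers in the independent case above and for all local minimizers in the case of identifiable Gaussian scale mixtures.

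**Keywords:** geometric median line, principal component analysis, independent component analysis, robustness, spurious local minimizers

## 1 Introduction

Principal component analysis (PCA) and independent component analysis (ICA) are usually separate stages of a computation. Once data have been sphered, all lines through their center fit equally well in the least squares sense, so a new criterion is needed to find the sources. Keeling and Kunisch [14] make both stages robust. Their principal components are *geometric median lines*, which successively minimize the sum of unsquared distances to the data. Their independent components maximize the $\ell_1$ norm of a projection. In Remark 2 of [14] they also report a numerical advantage in sphering by $\ell_2$ means before the lines are computed. This raises the question treated here: what do geometric median lines find when no variation remains to be ranked?

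The sum of distances is not convex on the set of lines or subspaces. Convergence of a Weiszfeld iteration to some critical point is proved in [18], and subspaces are fitted jointly in [11]. Global minimizers are identified in [15] for data concentrated on subspaces among outliers. Competing local minimizers are excluded in [17] within a neighborhood of an inlier subspace. These results do not determine the minimizers for sphered mixtures of full-dimensional sources. Theorem 1 below shows, for a broad class of such mixtures, that *every local minimizer* of the expected distance to a line is a source direction. The class contains independent, strongly super-Gaussian sources, not necessarily identically distributed, under the classical identifiability condition that at most one be Gaussian [9]. It also contains sources with dependent variances. Once the data are sphered, only a first moment is needed.

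Most ICA criteria are *projection indices* $\mathrm E[\Psi(u^{\mathrm T}x)]$. For the kurtosis, spurious local optimizers are excluded in [10], and [6] explains this through convexity in the squared coordinates of $u$ for functions which split into a sum over the sources. Slowly growing indices are preferred for robustness, but they can have spurious solutions [20]. The index $\Psi(t)=|t|$ is linked to ICA in [16]. It is analyzed for identically distributed Gaussian mixtures in [1] and [12] and for Bernoulli–Gaussian sources in [2]. In the plane, the distance to a line is such an index, so the present results overlap with these works. In higher dimensions it is not, and the difference matters. Theorem 3 shows that every continuous, even, nonconstant index of at most linear growth has a spurious strict local maximizer for some law covered by Theorem 1, and likewise a spurious minimizer. The laws constructed for this purpose have dependent components.

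Several ideas are borrowed. Strongly super-Gaussian densities and rotations in coordinate planes were used for identically distributed sources by Benveniste, Goursat and Ruget [7]. Lemma 1 is a convexity property of a Bernstein–Durrmeyer operator with Jacobi weight [8], proved by the sign change argument of [13]. The use of the Brascamp–Lieb inequality in Section 6 follows work of Ball [3] and Barthe [4] on sections.

The model is summarized in Section 2, and the class of sources is introduced through examples in Section 3. Median lines are analyzed in Section 4, projection indices in Section 5, and subspaces of higher dimension in Section 6. Section 7 contains concluding remarks.

## 2 Summary of the Source Model and of $\ell_1$ PCA

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$-th coordinate vector. The vector of sources $z\in\mathbb R^m$, $m\ge2$, satisfies $\mathrm E\|z\|<\infty$ and is *sign symmetric*, i.e., its law is unchanged when any component changes sign. The measurements are $y=\mu+Az$ with $A$ invertible. A *sphering matrix* is a matrix $W$ with

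$$WA=OD,\qquad O\text{ orthogonal},\quad D\text{ diagonal and positive definite}.\tag{2.1}$$

If the sources have finite positive variances, their covariance matrix $C(z)$ is diagonal, and (2.1) holds with $W=C(y)^{-1/2}$ and $D=C(z)^{-1/2}$. By sign symmetry, the same is true with any positive definite, affine equivariant scatter matrix in place of $C$; see [19]. The sphered vector is

$$x=W(y-\mu)=ODz,$$

and the columns of $O$ and their negatives are called the *source directions*.

Given orthonormal $v_1,\dots,v_{k-1}$, let $S_k$ be their orthogonal complement and let $\Pi_k$ be the orthogonal projector onto $S_k$, with $S_1=\mathbb R^m$. The population form of the merit function (4.8) of [14] is

$$H_k(v)=\mathrm E\|(\Pi_k-vv^{\mathrm T})x\|,\qquad v\in S_k,\quad\|v\|=1.\tag{2.2}$$

Set $H=H_1$. An orthogonal matrix $V=\{v_1,\dots,v_m\}$ is called a *median frame* if each $v_k$ is a local minimizer of $H_k$. Global minimality is not required.

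## 3 $\ell_1$ PCA as an Approach to ICA

Two planar examples indicate what can be expected. Let $x=z$, $v=(\cos\theta,\sin\theta)$ and $\tau=|\cos\theta|+|\sin\theta|$. For independent sources with density $\frac12e^{-|t|}$, integration gives

$$H(v)=\tfrac12(\tau+\tau^{-1}).$$

The local minimizers are exactly the source directions. Since $\mathrm E|v^{\mathrm T}z|$ is given by the same formula, the ICA stage of [14], which maximizes this quantity, would turn the axes to the diagonals and mix the sources again.

Now let independent sources take each of the values $\pm1$ with probability $q/2>0$ and otherwise vanish. Then

$$H(v)=q(1-q)\tau+q^2\max\{|\cos\theta|,|\sin\theta|\}.$$

The diagonals are strict local minimizers, although the kurtosis is positive for $q<\frac13$. Thus a condition on the shape of the law is needed.

A probability law for an angle $\alpha$ is called *admissible* if it is invariant under $\alpha\mapsto-\alpha$ and $\alpha\mapsto\pi-\alpha$ and has the form

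$$h(\cos^2\alpha)\,d\alpha+\text{atoms at multiples of }\pi/2,\qquad h:(0,1)\to[0,\infty)\text{ convex}.\tag{3.1}$$

For a pair $i\ne j$ write $(z_i,z_j)=\rho(\cos\alpha,\sin\alpha)$, and let $z'$ collect the remaining components. A sign symmetric vector $z$ is called **axial** if, for every pair, the conditional law of $\alpha$ given $(\rho,z')$ is almost surely admissible on $\{\rho>0\}$. It is called **strictly axial** if in addition

$$\gamma_{ij}=\mathrm E[\mathbf 1_{\{\rho>0\}}\cos4\alpha]>0\qquad\text{for all }i\ne j.\tag{3.2}$$

Two families will be shown to be axial. A scalar source is called *strongly super-Gaussian* if its law is

$$\omega\,\delta_0+\exp(-\varphi(t^2))\,dt,\qquad0\le\omega<1,\quad\varphi:(0,\infty)\to\mathbb R\text{ concave}.\tag{3.3}$$

This property is invariant under scaling. It holds for Gaussian, Laplace, Student and Bernoulli–Gaussian laws. It also holds for laws which are not Gaussian mixtures, such as the normalized maximum of two different centered Gaussian densities.

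A *Gaussian scale mixture* is a vector $z=(d_1g_1,\dots,d_mg_m)$, where $g$ is standard Gaussian and $d\in[0,\infty)^m$ is independent of $g$. The scales $d_i$ may depend on one another arbitrarily.

## 4 Minimizers of the Merit Function for Median Lines

The analysis starts with a single circle.

**Lemma 1** *Let $\nu$ be admissible. For each integer $k\ge0$ there is a polynomial $B_k$, convex on $[0,1]$, such that*

$$\int\cos^{2k}(\alpha-\theta)\,d\nu(\alpha)=B_k(\cos^2\theta).$$

*Moreover, $B_2''=2c(\nu)$, where $c(\nu)=\int\cos4\alpha\,d\nu\ge0$. The equality $c(\nu)=0$ holds exactly when $\nu$ has no atoms and $h$ is affine.*

*Proof:* Set $t=\cos^2\theta$. The atoms contribute nonnegative multiples of $t^k$ and $(1-t)^k$, which are convex, and strictly so for $k=2$.

For the density, expand $(\cos\alpha\cos\theta+\sin\alpha\sin\theta)^{2k}$. The odd terms integrate to zero. Substituting $s=\cos^2\alpha$ in the others gives the contribution

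$$\frac{2\pi}{4^k}\binom{2k}{k}\sum_{l=0}^k\binom kl h_l\,t^l(1-t)^{k-l},\qquad h_l=\int_0^1h(s)\beta_l(s)\,ds,\tag{4.1}$$

where $\beta_l$ is the probability density proportional to $s^{l-1/2}(1-s)^{k-l-1/2}$. The second derivative of the sum in (4.1) is a combination of the differences $h_{l+2}-2h_{l+1}+h_l$, $0\le l\le k-2$, with positive coefficients for $0<t<1$. It remains to determine the signs of these differences.

Let $w=\beta_{l+2}-2\beta_{l+1}+\beta_l$. The mean of $\beta_l$ is $(l+\frac12)/(k+1)$, which is affine in $l$. Hence $\int w\,ds=\int sw\,ds=0$. Also,

$$w(s)=s^{l-1/2}(1-s)^{k-l-5/2}Q(s),$$

where $Q$ is quadratic and positive at $0$ and $1$. Since $w$ has integral zero, $Q$ has two roots in $(0,1)$ and is negative exactly between them. Let $\ell$ be the affine function agreeing with $h$ at these roots. Convexity gives $(h-\ell)w\ge0$, so

$$h_{l+2}-2h_{l+1}+h_l=\int_0^1(h-\ell)w\,ds\ge0,$$

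with equality exactly when $h$ is affine.

Finally, the identities $8\cos^4\beta=3+4\cos2\beta+\cos4\beta$ and $\cos4\theta=8t^2-8t+1$, together with the symmetry of $\nu$, show that $B_2(t)-c(\nu)t^2$ is affine. ∎

**Lemma 2**

(a) *Mixtures and subvectors of axial vectors are axial. Subvectors of strictly axial vectors are strictly axial.*

(b) *A vector of independent, strongly super-Gaussian sources is axial. It is strictly axial unless two sources are Gaussian with the same variance.*

(c) *A Gaussian scale mixture is axial. It is strictly axial unless $d_i=d_j$ almost surely for some $i\ne j$.*

*Proof:* A mixture of admissible laws is admissible, since the averaged function $h$ is convex and finite almost everywhere, hence finite on $(0,1)$. Dropping an auxiliary variable or a component of $z'$ from the conditioning replaces the law of $\alpha$ by a mixture. Since $\gamma_{ij}$ depends only on the law of $(z_i,z_j)$, (a) follows.

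For (b), the conditional law of $\alpha$ has the form (3.1) with $h$ proportional to

$$\exp\left[-\varphi_i(\rho^2s)-\varphi_j(\rho^2(1-s))\right].\tag{4.2}$$

This function of $s$ is log-convex, hence convex. Suppose that $\gamma_{ij}=0$. By Lemma 1 there are no atoms, so $\omega_i=\omega_j=0$, and (4.2) is affine for almost every $\rho>0$. A positive affine function is log-convex only if it is constant. The two concave functions in (4.2) therefore have a constant sum. Thus $\varphi_i$ and $\varphi_j$ are affine on $(0,\rho^2)$ with equal slopes, and letting $\rho\to\infty$ proves (b).

For (c), condition on $d$. If $d_i,d_j>0$, then (b) applies to the pair. If exactly one of them vanishes, then $\alpha$ is a multiple of $\pi/2$. If both vanish, then $\rho=0$. The conditional value of $\gamma_{ij}$ is therefore nonnegative, and it is positive whenever $d_i\ne d_j$. Averaging over $d$ and using (a) completes the proof. ∎

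In the exceptional cases of (b) and (c), the law of $z$ is invariant under rotations of a coordinate plane. No method can then identify the two source directions in that plane.

For a unit vector $v$, set $p=(v_1^2,\dots,v_m^2)$. This point lies in the probability simplex. A maximal segment of the simplex parallel to $e_i-e_j$ will be called an *$(i,j)$-segment*.

**Lemma 3** *Let $z$ be axial, let $k\ge1$, and let $\chi\ge0$ satisfy $\mathrm E[\chi(\|z\|)\|z\|^{2k}]<\infty$, where integrands are taken to vanish at $z=0$. Then*

$$\mathrm E\left[\chi(\|z\|)(v^{\mathrm T}z)^{2k}\right]\tag{4.3}$$

*is a function of $p$ which is convex on every $(i,j)$-segment. For $k=2$ its restriction to such a segment differs by an affine function from*

$$-\mathrm E\left[\chi(\|z\|)\rho^4\cos4\alpha\right]p_ip_j.$$

*Proof:* By sign symmetry, (4.3) depends only on $p$. Write $(v_i,v_j)=a(\cos\theta,\sin\theta)$ and hold $a$ and the remaining components $v'$ fixed. Then $t=\cos^2\theta$ is an affine parameter on the segment, and

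$$v^{\mathrm T}z=a\rho\cos(\alpha-\theta)+v'^{\mathrm T}z'.$$

Condition on $(\rho,z')$, which fixes $\|z\|$. If $\rho=0$, nothing depends on $\theta$. Otherwise, invariance under $\alpha\mapsto\alpha+\pi$ removes the odd powers of the cosine, and

$$\mathrm E\left[(v^{\mathrm T}z)^{2k}\,\middle|\,\rho,z'\right]=\sum_{l=0}^k\binom{2k}{2l}(a\rho)^{2l}(v'^{\mathrm T}z')^{2k-2l}B_l(t).$$

Every term is convex by Lemma 1. For $k=2$ the sum is $a^4\rho^4c(\nu)t^2$ plus an affine function, where $\nu$ is the conditional law of $\alpha$. Since $p_ip_j=a^4t(1-t)$, multiplication by $\chi(\|z\|)$ and integration give both claims. ∎

Define the following counterpart to the kurtosis, which requires only a first moment:

$$\kappa_{ij}=\mathrm E\left[\frac{z_i^4-6z_i^2z_j^2+z_j^4}{\|z\|^3}\right]=\mathrm E\left[\frac{\rho^4\,c(\nu)}{\|z\|^3}\right].\tag{4.4}$$

Since $c(\nu)\ge0$ for axial $z$, condition (3.2) is equivalent to $\kappa_{ij}>0$ for all $i\ne j$.

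**Theorem 1** *Let $x=Oz$, where $O$ is orthogonal and $z$ is strictly axial with $\mathrm E\|z\|<\infty$. Then every local minimizer of $H$ is a source direction, and $V^{\mathrm T}O$ is a signed permutation matrix for every median frame $V$. Furthermore, for every unit vector $v$,*

$$H(Ov)\ \ge\ \sum_{i=1}^mv_i^2H(Oe_i)+\frac18\sum_{i<j}\kappa_{ij}v_i^2v_j^2.\tag{4.5}$$

*Proof:* By rotation invariance it may be assumed that $O=I$. On $[0,1]$,

$$\sqrt{1-s}=1-\sum_{k\ge1}b_ks^k,\qquad b_k>0,\quad b_2=\tfrac18.$$

Monotone convergence therefore gives

$$H(v)=\mathrm E\|z\|-\sum_{k\ge1}b_k\,\mathrm E\left[\|z\|^{1-2k}(v^{\mathrm T}z)^{2k}\right].\tag{4.6}$$

On an $(i,j)$-segment, every product of two distinct components of $p$ other than $p_ip_j$ is affine. By Lemma 3,

$$F(p)=H(v)-\frac18\sum_{i<j}\kappa_{ij}p_ip_j$$

is thus concave on every such segment, and $H$ itself is strictly concave there.

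If $v_i\ne0$ and $v_j\ne0$, then $p$ is interior to its $(i,j)$-segment. This segment lifts to a continuous curve of unit vectors through $v$. A strictly concave function has no interior local minimizer. Hence a local minimizer of $H$ has only one nonzero component.

The endpoints of the segment through $p$ have smaller support than $p$. Induction on the size of the support gives $F(p)\ge\sum_ip_iF(e_i)$, which is (4.5).

Finally, suppose that $v_1,\dots,v_{k-1}$ are source directions. Then $\Pi_kz$ is a subvector of $z$ padded with zeros, and this subvector is strictly axial by Lemma 2. For $k<m$, the first claim shows that $v_k$ is a source direction. For $k=m$ this follows from orthogonality. ∎

Now let $y_1,y_2,\dots$ be independent samples of $y$, and let $\mu_n$ and $W_n$ be estimates computed from the first $n$ of them. The sample merit functions result from (2.2) by averaging over the points $W_n(y_j-\mu_n)$. They have kinks at the data directions, so local minimality will be required on a fixed scale. For $\eta>0$, an orthogonal matrix is an *$\eta$-median frame* if each column $v_k$ minimizes its sample merit function over the unit vectors of $S_k$ within distance $\eta$ of $v_k$. The successive global minimizers of [14] have this property.

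**Theorem 2** *Suppose that $\mu_n\to\mu$ and $W_n\to W$ almost surely, where (2.1) holds and $Dz$ is strictly axial with a finite first moment. Fix $\eta>0$, and let $V_n$ be $\eta$-median frames. Then, almost surely, the distance of $V_n^{\mathrm T}W_nAD^{-1}$ from the set of signed permutation matrices tends to zero.*

*The hypotheses hold for centering by the geometric median and sphering by the sample covariance if the sources are independent and strongly super-Gaussian with finite variances, at most one being Gaussian.*

*Proof:* For orthogonal projectors $\Pi$ define

$$\Phi_n(\Pi)=\frac1n\sum_{j=1}^n\|\Pi W_n(y_j-\mu_n)\|,\qquad\Phi(\Pi)=\mathrm E\|\Pi x\|.$$

Replacing $(W_n,\mu_n)$ by $(W,\mu)$ changes $\Phi_n$ by at most

$$\|W_n-W\|\,\frac1n\sum_{j=1}^n\|y_j-\mu\|+\|W_n\|\,\|\mu_n-\mu\|,$$

which tends to zero. The strong law gives convergence to $\Phi$ on a countable dense set of projectors, and it bounds the Lipschitz constants of $\Phi_n$. Thus $\Phi_n\to\Phi$ uniformly, almost surely.

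Let $V_n\to V$ along a subsequence. Let $w$ be a unit vector in the space $S_k$ determined by $V$, with $\|w-v_k\|<\eta$. Then $V_nV^{\mathrm T}w$ is a competitor for the $k$-th column of $V_n$, and it converges to $w$. Passing to the limit gives $H_k(v_k)\le H_k(w)$. Hence $V$ is a median frame, and Theorem 1 applied to $Dz$ shows that $V^{\mathrm T}O$ is a signed permutation matrix. Since $W_nAD^{-1}\to O$, the first claim follows by compactness of the orthogonal group.

For the second claim, Lemma 2 gives strict axiality, and the strong law gives convergence of the covariance. The sample objectives for the geometric median are convex and converge locally uniformly to $a\mapsto\mathrm E\|y-a\|$. This function is symmetric about $\mu$, and it is strictly convex because $y$ is not concentrated on a line. The sample medians therefore converge to $\mu$. ∎

**Remark 1** *Let $\vartheta$ be the angle from a unit vector $v$ to the nearest source direction. Since $\sum_{i<j}p_ip_j\ge\frac12(1-\max_ip_i)$, (4.5) gives*

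$$H(v)-\min H\ge\tfrac1{16}\Big(\min_{i\ne j}\kappa_{ij}\Big)\sin^2\vartheta.$$

*Also, rotation invariant laws are axial. By Lemma 2, Theorem 1 remains valid when any fraction less than one of the sphered law is replaced by rotation invariant outliers with a finite first moment.*

## 5 Spurious Optimizers of Projection Indices

It will now be shown that Theorem 1 has no counterpart for projection indices of the same growth as $H$. Let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^3$, let $\Delta$ be the spherical Laplacian, and set $u^\star=(1,1,1)/\sqrt3$. Define

$$f_1=\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2,\qquad f_2=\xi_1^2\xi_2^2\xi_3^2,\qquad f_3=f_2+f_2^2.$$

The Funk–Hecke formula [5] states that, for continuous even $\Psi$ and a spherical harmonic $Y$ of even degree $l$,

$$\int\Psi(ru^{\mathrm T}\xi)Y(\xi)\,d\sigma=\lambda_l(r)Y(u),\qquad\lambda_l(r)=\int_0^1\Psi(rt)P_l(t)\,dt.\tag{5.1}$$

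Here $P_l$ is the Legendre polynomial, and in particular

$$8P_4=35t^4-30t^2+3,\qquad16P_6=231t^6-315t^4+105t^2-5.$$

Define

$$T_i(r)=\int\Psi(ru^{\star\mathrm T}\xi)\,\Delta f_i\,d\sigma,\qquad J(f)=\int|u^{\star\mathrm T}\xi|\,\Delta f\,d\sigma.$$

**Lemma 4** *Let $\Psi$ be continuous and even. If $T_i(r)>0$ for some $i$ and some $r>0$, there is a bounded, strictly axial $z\in\mathbb R^3$ with $C(z)=I$ for which $u^\star$ is a strict local maximizer of $\mathrm E[\Psi(u^{\mathrm T}z)]$ on the unit sphere.*

*Proof:* Let $\xi$ have density proportional to $1-f_i>0$ with respect to $\sigma$. Fix $\xi_3$ with $q=\xi_3^2\in(0,1)$, and write $\xi_1^2=\rho^2s$ and $\xi_2^2=\rho^2(1-s)$. Differentiation in $s$ gives

$$f_1''=-2\rho^4,\qquad f_2''=-2q\rho^4,\qquad f_3''\le-2q\rho^4+2q^2\rho^8<0.$$

The conditional density is thus strictly convex in $s$. By Lemma 1 and permutation symmetry, $\xi$ is strictly axial.

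Choose $\epsilon\in(0,1)$ and $r'>0$ with $\epsilon r^2+(1-\epsilon)r'^2=3$. Let $z=r\xi$ with probability $\epsilon$, and otherwise let $z$ be uniform on the sphere of radius $r'$. Then $z$ is strictly axial, and its symmetries give $C(z)=I$.

Up to an additive constant, $\mathrm E[\Psi(u^{\mathrm T}z)]$ is a negative multiple of

$$K(u)=\int\Psi(ru^{\mathrm T}\xi)f_i(\xi)\,d\sigma.$$

By (5.1), $K$ is smooth and $\Delta K(u^\star)=T_i(r)>0$. Cyclic permutation of the coordinates preserves $K$ and rotates the tangent plane at $u^\star$ by $2\pi/3$. Hence the gradient of $K$ vanishes at $u^\star$, and its Hessian there is a positive multiple of the identity. ∎

**Lemma 5** *The following relations hold:*

$$T_1=-\tfrac83\lambda_4,\qquad T_2=-\tfrac8{99}(3\lambda_4+8\lambda_6),\qquad J(f_1)>0>J(f_3).\tag{5.2}$$

*Proof:* Direct calculation gives $\Delta f_1=4-20f_1$ and $\Delta f_2=2f_1-42f_2$. Hence

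$$f_1=\tfrac15+Y_4,\qquad f_2=\tfrac1{105}+\tfrac1{11}Y_4+Y_6,$$

with spherical harmonics $Y_l$ of degree $l$. Their values at $u^\star$ are $Y_4=2/15$ and $Y_6=32/2079$, so (5.1) gives the first two relations. Since $\int_0^1tP_4\,dt=-1/48$ and $\int_0^1tP_6\,dt=1/128$, it follows that $J(f_1)=1/18$ and $J(f_2)=0$.

It remains to show that $J(f_2^2)<0$. Let $F(t)$ be the mean of $f_2^2$ over the circle $u^{\star\mathrm T}\xi=t$. Two integrations by parts give

$$J(f_2^2)=\int_0^1t\left[(1-t^2)F'\right]'dt=F(0)-2\int|u^{\star\mathrm T}\xi|\,f_2^2\,d\sigma.$$

On the great circle, $\xi_j=\sqrt{2/3}\cos(\beta+2\pi j/3)$ and $f_2=\cos^2(3\beta)/54$. Thus $F(0)=1/7776$. In the last integral, $|u^{\star\mathrm T}\xi|$ may be replaced by its mean over all sign changes of $\xi$. By Jensen's inequality this mean is at least $\max_j|\xi_j|/\sqrt3\ge1/3$. Since $\int f_2^2\,d\sigma=3^3/(3\cdot5\cdots13)=1/5005$,

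$$J(f_2^2)\le\frac1{7776}-\frac2{15015}<0.\qquad∎$$

**Theorem 3** *Let $\Psi$ be continuous, even and nonconstant, with $|\Psi(t)|\le C(1+|t|)$. Then there is a bounded, strictly axial $z\in\mathbb R^3$ with identity covariance for which $\mathrm E[\Psi(u^{\mathrm T}z)]$ has a strict local maximum on the unit sphere at $u^\star$. There is also such a vector for which it has a strict local minimum at $u^\star$.*

*Proof:* The second claim follows by applying the first to $-\Psi$. If the first claim fails, Lemma 4 gives $T_i(r)\le0$ for all $i$ and $r$. In particular,

$$\lambda_4\ge0,\qquad3\lambda_4+8\lambda_6\ge0.\tag{5.3}$$

First, $\lambda_4$ does not vanish identically. With $\Theta=r\,d/dr$,

$$(\Theta+k+1)\int_0^1\Psi(rt)t^k\,dt=\Psi(r).$$

Inserting the coefficients of $P_4$ gives, in the sense of distributions on $(0,\infty)$,

$$(\Theta+1)(\Theta+3)(\Theta+5)\lambda_4=\Theta(\Theta-2)\Psi.$$

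If $\lambda_4\equiv0$, then $\Psi(r)=a+br^2$, which the hypotheses exclude.

Next, $\lambda_4$ grows at least linearly. Set $\delta=\lambda_4-\lambda_6$ and $Q=P_4-P_6$, so that $\delta(r)=r^{-1}\int_0^r\Psi(s)Q(s/r)\,ds$. Since $Q(1)=0$ and $6Q-tQ'=11P_4$, differentiation gives $r\delta'+7\delta=11\lambda_4$. With (5.3),

$$(r^7\delta)'=11r^6\lambda_4\ge0,\qquad r^2(\delta/r)'=3\lambda_4+8\lambda_6\ge0.$$

Since $r^7\delta\to0$ as $r\to0$, the first relation shows that $\delta(r_0)>0$ for some $r_0$. The second then gives $\delta(r)\ge cr$ for $r\ge r_0$, with $c>0$. Consequently,

$$11\lambda_4=8\delta+(3\lambda_4+8\lambda_6)\ge8cr,\qquad r\ge r_0.\tag{5.4}$$

Finally, set $I(R)=\int_1^R\Psi(s)s^{-2}\,ds$. For $0<t\le1\le R$,

$$\int_1^R\frac{\Psi(rt)}{r^2}\,dr=tI(R)+t\int_t^1\frac{\Psi(s)}{s^2}\,ds-t\int_{Rt}^R\frac{\Psi(s)}{s^2}\,ds.$$

Each of the last two terms is bounded in modulus by $C(1+t\log(1/t))\le2C$. Taking $t=|u^{\star\mathrm T}\xi|$ and integrating against $\Delta f_i$ gives

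$$\int_1^R\frac{T_i(r)}{r^2}\,dr=I(R)J(f_i)+O(1),\qquad R\to\infty.\tag{5.5}$$

For $i=1$, the left side tends to $-\infty$ by (5.2) and (5.4). Since $J(f_1)>0$, it follows that $I(R)\to-\infty$. Since $J(f_3)<0$, the right side for $i=3$ then tends to $+\infty$. This contradicts $T_3\le0$. ∎

**Remark 2** *Theorem 3 covers the index $|t|$ of [14] as well as $\log\cosh t$ and $e^{-t^2/2}$. It makes no assertion about the subclass of independent sources. Since $|u^{\mathrm T}z|$ is the distance from $z$ to the plane $u^\perp$, it also shows that the exclusion of spurious local minimizers in Theorem 1 fails when lines are replaced by planes in $\mathbb R^3$.*

## 6 Minimizers of the Merit Function for Median Subspaces

By Remark 2, fitting several dimensions jointly requires a separate analysis. Positive results are obtained here for the two families of Section 3. Since both families are invariant under scaling of the sources, it suffices to take $x=z$.

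For subspaces $L$ of a fixed dimension $k$, $1\le k<m$, set

$$H(L)=\mathrm E[\operatorname{dist}(z,L)],\qquad K_s(L)=\mathrm E\left[e^{-s\operatorname{dist}(z,L)^2}\right].$$

By Tonelli's theorem,

$$H(L)=\frac1{2\sqrt\pi}\int_0^\infty(1-K_s(L))\,s^{-3/2}\,ds.\tag{6.1}$$

**Lemma 6** *Let $\zeta$ be strongly super-Gaussian and $s>0$. Then $M(t)=\mathrm E[e^{-s\zeta^2}\cosh(\sqrt t\,\zeta)]$ is log-convex on $[0,\infty)$, and strictly so unless $\zeta$ is Gaussian.*

*Proof:* Let $\tilde\zeta$ have the law of $\zeta$ reweighted by $e^{-s\zeta^2}$. It is again strongly super-Gaussian. Let $g$ be an independent centered Gaussian with variance $2\lambda>0$. For any $T>0$, Lemmas 2 and 3, applied to each term of the series for $\cosh$, show that

$$\mathrm E\cosh\left(\sqrt t\,\tilde\zeta+\sqrt{T-t}\,g\right)=M(t)e^{\lambda(T-t)}/M(0)$$

is convex on $[0,T]$. Hence $M''-2\lambda M'+\lambda^2M\ge0$ for all $t,\lambda>0$. Choosing $\lambda=M'(t)/M(t)>0$ gives $(\log M)''\ge0$.

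Since $\log M$ is analytic, it is either strictly convex or affine. In the latter case $\tilde\zeta$ has a Gaussian moment generating function, and then $\zeta$ is Gaussian as well. ∎

The Brascamp–Lieb inequality will be used in the following Gaussian form of Ball's version [3]. Suppose that unit vectors $w_i\in\mathbb R^k$ and numbers $c_i>0$ satisfy $\sum_ic_iw_iw_i^{\mathrm T}=I$. Then, for standard Gaussian $g\in\mathbb R^k$ and measurable $F_i\ge0$,

$$\mathrm E\prod_iF_i(w_i^{\mathrm T}g)^{c_i}\le\prod_i\left(\mathrm E[F_i(g_1)]\right)^{c_i}.\tag{6.2}$$

**Theorem 4** *Let the sources be independent and strongly super-Gaussian with finite first moments, at most one being Gaussian. Then every global minimizer of $H$ among subspaces of dimension $k$ is spanned by source directions.*

*Proof:* Suppose that $L$ is not a coordinate subspace. Let the columns of $U$ be an orthonormal basis of $L$, let $u_i^{\mathrm T}$ be the rows of $U$, and set $c_i=\|u_i\|^2\in[0,1]$. Then $\sum_ic_i=k$, and at least two of the $c_i$ lie in $(0,1)$. One of these belongs to a non-Gaussian source.

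Let $M_i$ be the function of Lemma 6 for $z_i$. The identity $e^{s\|a\|^2}=\mathrm E[e^{\sqrt{2s}\,g^{\mathrm T}a}]$ with $a=U^{\mathrm T}z$ gives

$$K_s(L)=\mathrm E\prod_{i=1}^mM_i\left(2s(u_i^{\mathrm T}g)^2\right).$$

By Lemma 6,

$$M_i(c_it)\le M_i(t)^{c_i}M_i(0)^{1-c_i},$$

and for at least one $i$ this is strict for all $t>0$. Apply (6.2) to the indices with $c_i>0$, using $w_i=u_i/\sqrt{c_i}$ and $F_i(t)=M_i(2st^2)$. Since $\mathrm E[F_i(g_1)]=1$,

$$K_s(L)<\prod_{i=1}^mM_i(0)^{1-c_i}.\tag{6.3}$$

The vector $(c_i)$ is a convex combination $\sum_S\pi_S\mathbf 1_S$ of indicator vectors of sets with $k$ elements. The right side of (6.3) is convex in $(c_i)$, and at $\mathbf 1_S$ it equals $K_s(L_S)$, where $L_S=\operatorname{span}\{e_i:i\in S\}$. Thus $K_s(L)<\sum_S\pi_SK_s(L_S)$ for all $s>0$. By (6.1), $H(L)>\sum_S\pi_SH(L_S)$, so $L$ is not a global minimizer. ∎

**Theorem 5** *Let $z$ be a Gaussian scale mixture with $\mathrm E\|z\|<\infty$ and $\mathrm P(d_i\ne d_j)>0$ for all $i\ne j$. Then every local minimizer of $H$ among subspaces of dimension $k$ is spanned by source directions.*

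*Proof:* Let $L$ be a local minimizer, let $\Pi$ be the orthogonal projector onto $L^\perp$, and set $\Gamma=\operatorname{diag}\{d_l^2\}$. Consider an index $i$ with $q=\Pi_{ii}\in(0,1)$. Let the columns of $U_0$ be an orthonormal basis of $L^\perp\cap e_i^\perp$, possibly empty. This is completed to an orthonormal basis of $L^\perp$ by

$$\Pi e_i/\sqrt q=\sqrt q\,e_i+\sqrt{1-q}\,w,$$

where the unit vector $w$ is orthogonal to $e_i$ and to the columns of $U_0$. For $t\in(0,1)$, let $L(t)$ be the orthogonal complement of the range of

$$U(t)=\left[\,U_0,\ \sqrt t\,e_i+\sqrt{1-t}\,w\,\right].$$

Then $L(q)=L$. Integration over the Gaussian vector gives

$$K_s(L(t))=\mathrm E\left[\det\left(I+2sU(t)^{\mathrm T}\Gamma U(t)\right)^{-1/2}\right].$$

Set $N=I+2sU_0^{\mathrm T}\Gamma U_0$ and $b=U_0^{\mathrm T}\Gamma w$. Since $\Gamma e_i=d_i^2e_i$, the determinant equals

$$\det N\cdot\left[1+2st\,d_i^2+(1-t)\left(2s\,w^{\mathrm T}\Gamma w-4s^2\,b^{\mathrm T}N^{-1}b\right)\right].\tag{6.4}$$

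This is positive and affine in $t$. Its power $-\frac12$ is therefore convex, and strictly so unless the slope vanishes. By (6.1), $H(L(t))$ is strictly concave unless the slope of (6.4) vanishes for almost all $(s,d)$.

Local minimality at $t=q$ excludes strict concavity. Hence, almost surely,

$$d_i^2-w^{\mathrm T}\Gamma w+2s\,b^{\mathrm T}N^{-1}b=0\qquad\text{for all }s>0.$$

Letting $s\to0$ gives $w^{\mathrm T}\Gamma w=d_i^2$, and then $b=0$. Together these relations state that

$$(\Pi\Gamma\Pi)\,\Pi e_i=d_i^2\,\Pi e_i\qquad\text{almost surely}.\tag{6.5}$$

If $L$ were not a coordinate subspace, there would be $i\ne j$ with $\Pi_{ij}\ne0$. Then $\Pi_{ii},\Pi_{jj}\in(0,1)$, so (6.5) holds for both indices. The eigenvectors $\Pi e_i$ and $\Pi e_j$ of the symmetric matrix $\Pi\Gamma\Pi$ have inner product $\Pi_{ij}\ne0$. Their eigenvalues must agree, so $d_i=d_j$ almost surely, contrary to the hypothesis. ∎

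## 7 Conclusion

For sphered, strictly axial sources with a finite first moment, successive geometric median lines separate the sources without a further ICA stage, and the population merit functions have no spurious local minimizers. For independent, strongly super-Gaussian sources and for Gaussian scale mixtures, strictness fails only when the sources cannot be identified. No continuous, even, nonconstant projection index of at most linear growth has the same guarantee on the whole strictly axial class.

These results concern minimizers, and they do not assert that a particular iteration reaches one. It remains open whether Theorem 4 extends to all local minimizers when $k>1$.

## References

[1] R. Averkamp and C. Houdré, *Wavelet thresholding for non-necessarily Gaussian noise: idealism*, Ann. Statist., Vol. 31, 2003.

[2] Y. Bai, Q. Jiang and J. Sun, *Subgradient descent learns orthogonal dictionaries*, International Conference on Learning Representations, 2019.

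[3] K. Ball, *Volumes of sections of cubes and related problems*, Lecture Notes in Mathematics, Vol. 1376, Springer, 1989.

[4] F. Barthe, *Extremal properties of central half-spaces for product measures*, J. Funct. Anal., Vol. 182, 2001.

[5] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*, Cambridge University Press, 1996.

[6] M. Belkin, L. Rademacher and J. Voss, *Eigenvectors of orthogonally decomposable functions*, SIAM J. Comput., Vol. 47, 2018.

[7] A. Benveniste, M. Goursat and G. Ruget, *Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications*, IEEE Trans. Automat. Control, Vol. 25, 1980.

[8] H. Berens and Y. Xu, *On Bernstein–Durrmeyer polynomials with Jacobi weights*, in Approximation Theory and Functional Analysis, Academic Press, 1991.

[9] P. Comon, *Independent component analysis, a new concept?*, Signal Processing, Vol. 36, 1994.

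[10] N. Delfosse and P. Loubaton, *Adaptive blind separation of independent sources: a deflation approach*, Signal Processing, Vol. 45, 1995.

[11] C. Ding, D. Zhou, X. He and H. Zha, *$R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization*, International Conference on Machine Learning, 2006.

[12] A. Eskenazis, P. Nayar and T. Tkocz, *Gaussian mixtures: entropy and geometric inequalities*, Ann. Probab., Vol. 46, 2018.

[13] S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math., Vol. 13, 1963.

[14] S.L. Keeling and K. Kunisch, *Robust $\ell_1$ approaches to computing the geometric median and principal and independent components*, SFB-Report No. 2014-003, Graz, 2014.

[15] G. Lerman and T. Zhang, *$l_p$-recovery of the most significant subspace among multiple subspaces with outliers*, Constr. Approx., Vol. 40, 2014.

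[16] R. Martín-Clemente and V. Zarzoso, *On the link between L1-PCA and ICA*, IEEE Trans. Pattern Anal. Mach. Intell., Vol. 39, 2017.

[17] T. Maunu, T. Zhang and G. Lerman, *A well-tempered landscape for non-convex robust subspace recovery*, J. Mach. Learn. Res., Vol. 20, 2019.

[18] S. Neumayer, M. Nimmer, S. Setzer and G. Steidl, *On the robust PCA and Weiszfeld's algorithm*, arXiv:1902.04292, 2019.

[19] K. Nordhausen and D.E. Tyler, *A cautionary note on robust covariance plug-in methods*, Biometrika, Vol. 102, 2015.

[20] T. Wei, *A study of the fixed points and spurious solutions of the deflation-based FastICA algorithm*, Neural Comput. Appl., Vol. 28, 2017.
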